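\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mdp}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\cw}{\mathsf{CW}}
\newcommand{\Real}{\mathbb R}
\newcommand{\Exit}{\mathsf{Exit}}
\newcommand{\Menu}{\mathsf{Menu}}
\newcommand{\one}{\mathsf{one}}
\newcommand{\valid}{\mathsf{valid}}
\newcommand{\pow}{\mathsf{pow}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\pun}{\mathsf{pun}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}

\title{Social Welfare without Commitment:\\ Decidable for Two Time Preferences, Undecidable for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

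\begin{abstract}
An agent that controls a Markov decision process for principals with different discount factors is time-inconsistent: the plan that maximises their total payoff today is one it will want to revise tomorrow. An agent that cannot bind itself is therefore limited to \emph{credible} strategies, from which it never wants to depart after any history. We ask whether the best social welfare among these strategies can be computed.

The answer depends only on the number of distinct discount factors. For two, the optimum is an algebraic number, it is attained with finite memory, and the threshold problem is decidable in nondeterministic exponential time. For any fixed three or more, the threshold problem is undecidable, even when all principals receive the same rewards. No algorithm can then distinguish an optimum of $1$ from an optimum of $0$, and achieving any positive welfare may require infinite memory. With commitment, and with the same fixed discount factors, the optimum is known to be computable in polynomial time.
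\end{abstract}

\section{Introduction}

Bahmani, Paul, Schewe, Tasdighi Kalat and Trivedi~\cite{BPSTT} study an agent that controls a Markov decision process (MDP) for several principals, each with a reward function and a discount factor. The agent maximises \emph{social welfare}, the sum of their discounted payoffs. They show that an optimal strategy needs only a counter, and that it can be found in polynomial time unless two discount factors are extremely close. This strategy is optimal as judged at the first step, and using it presumes that the agent can bind itself to that judgement. We determine what can be computed when it cannot.

\paragraph{Time Inconsistency.}
After $k$ steps, the original plan weighs the remaining payoff of a principal with discount factor $\lambda_i$ by $\lambda_i^k$. An agent that evaluates social welfare afresh at that moment weighs all principals equally again, and may prefer another plan. The conflict is not peculiar to summation: Jackson and Yariv~\cite{JY} show that, under mild conditions, every Pareto-efficient and non-dictatorial way of aggregating different time preferences is time-inconsistent.

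\begin{example}[The optimal plan is never carried out]
In the hotel example of~\cite{BPSTT}, two owners have discount factors $\frac23$ and $\frac13$. Each receives $3$ per step until the hotel is expanded, $-1$ in the step of the expansion, and $6$ per step afterwards. Never expanding has welfare $\frac{27}{2}$, and expanding after $k$ steps has welfare
\[
\tfrac{27}{2}+2\left(\tfrac23\right)^k-\tfrac52\left(\tfrac13\right)^k .
\]
The maximum, $\frac{127}{9}$, is at $k=2$. When that day arrives, however, expanding is worth $13$, while waiting is worth at least $\frac{27}{2}$ whatever happens next. An agent that is free to reconsider never expands.
\end{example}

\paragraph{Credible Strategies.}
The classical response~\cite{Strotz,PY} treats the agent at each step as a separate player, or \emph{self}, and asks for a subgame-perfect equilibrium among the selves. We call such a strategy \emph{credible}. Credible strategies always exist, and there can be many. A later self may react to what an earlier one did, so memory can partly replace commitment. The welfare of the best credible strategy measures how far this goes.

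\paragraph{Contributions.}
We locate the exact boundary of decidability for the best credible welfare. Principals with equal discount factors can be merged, so we count only distinct factors.

For \emph{every} fixed choice of three or more discount factors, the threshold problem is undecidable and the optimum cannot be approximated (Theorem~\ref{thm:three}). This holds with a single decision maker, full observation, and one reward function shared by all principals. Differences in patience are thus the only source of conflict.

For two principals, we show that a counting strategy whose counter is occasionally reset is optimal. Exponentially many counter values suffice to meet any attainable rational threshold, and the threshold problem is in NEXPTIME (Theorem~\ref{thm:two}). No assumption on the spacing of the two discount factors is needed.

\paragraph{Related Work.}
With commitment, Feinberg and Shwartz~\cite{FS} proved that sums of differently discounted rewards have eventually stationary optimal strategies. Chatterjee, Forejt and Wojtczak~\cite{CFW} proved that the multi-objective version is decidable, and the polynomial bound is from~\cite{BPSTT}.

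Without commitment, much of the literature concerns stationary equilibria~\cite{DW,JN,BHWZ}. Algorithmic work covers present-biased agents in acyclic graphs~\cite{KOR} and selves whose single discount factor changes with the date, for which computing an equilibrium is EXPTIME-hard~\cite{Gan}. In our model all selves have the same preferences over their own futures. History-dependent equilibria under time inconsistency have been studied in repeated games and savings problems~\cite{CPS,BRY,OP}, often through the self-generation method of Abreu, Pearce and Stacchetti~\cite{APS}. That method describes the equilibrium payoffs as the limit of a decreasing sequence of sets, which does not by itself decide any threshold.

Two earlier ideas enter our proofs. The distinction between extreme payoffs at which an incentive constraint binds and those at which it is slack comes from Abreu and Sannikov~\cite{AS} and Abreu, Brooks and Sannikov~\cite{ABS}; see also~\cite{ZCC}. Storing counter values in extreme points of a convex set, where randomisation cannot blur them, is a device of Chodil and Ku\v{c}era~\cite{CK} for probabilistic logic. The main new steps are a gadget in which the incentives of two consecutive selves rescale such a point, and a bound on the counter for two principals.

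\section{Preliminaries}

\begin{definition}[\cite{BPSTT}]
An \emph{asymmetrically-discounted MDP} $\mdp$ with $n$ principals consists of a finite set $S$ of states, finite nonempty action sets $A(s)$, rational transition probabilities $p(s'\mid s,a)$, reward vectors $r(s,a)\in\mathbb Q^n$, and rational discount factors $1>\lambda_0>\dots>\lambda_{n-1}>0$.
\end{definition}

Numbers are written in binary. We put $\Lambda=\mathrm{diag}(\lambda_0,\dots,\lambda_{n-1})$. The \emph{social welfare} of a payoff vector $v\in\Real^n$ is $u(v)=\sum_i v_i$.

\subsection{Credible Welfare}

As is customary in dynamic games, we allow public randomisation. At the start of each step an independent uniform \emph{coin} $\zeta\in[0,1]$ is drawn and recorded. A \emph{history} is a sequence $h=s_0\zeta_0a_0s_1\cdots s_k$. A \emph{strategy} $\sigma$ is a measurable map from a history and the current coin to a distribution on $A(s_k)$. It is defined on all histories, including those in which it has not been followed. It has \emph{finite memory} if it uses the past only through the current state and a memory state from a finite set, which is updated at each step.

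Let $v^\sigma(h)$ be the expectation of $\sum_{j\ge0}\Lambda^j r(s_{k+j},a_{k+j})$ when $\sigma$ is followed after $h$. If $h$ ends in $s$, then playing $a$ after the coin $\zeta$ and following $\sigma$ afterwards gives
\[
v^\sigma(h,\zeta,a)=r(s,a)+\Lambda\sum_{s'}p(s'\mid s,a)\,v^\sigma(h\zeta as').
\]

\begin{definition}
A strategy $\sigma$ is \emph{credible} if, for all $h$ and $\zeta$, every action in the support of $\sigma(h,\zeta)$ maximises $a\mapsto u(v^\sigma(h,\zeta,a))$. We write
\[
W(s)=\{v^\sigma(s):\sigma\text{ is credible}\},\qquad \cw(s)=\sup_{v\in W(s)}u(v).
\]
The problem \textsc{CredibleWelfare} asks, given $\mdp$, a state $s_*$ and a rational $\kappa$, whether $\cw(s_*)\ge\kappa$.
\end{definition}

\subsection{Self-Generation}

A \emph{family} $X$ assigns a nonempty compact convex set $X(s)\subseteq\Real^n$ to each state. Inclusions between families are statewise. Using Minkowski sums, define
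\[
Q_X(s,a)=r(s,a)+\Lambda\sum_{s'}p(s'\mid s,a)X(s'),\qquad
\theta_X(s)=\max_{a\in A(s)}\ \min_{v\in Q_X(s,a)}u(v).
\]
Thus $\theta_X(s)$ is what the current self can secure against the worst continuations in $X$. A vector $v\in Q_X(s,a)$ is an \emph{admissible payoff} of $a$ if $u(v)\ge\theta_X(s)$. Let $\B(X)(s)$ be the convex hull of the admissible payoffs of all actions at $s$.

Every payoff of an action attaining $\theta_X(s)$ is admissible, so $\B(X)$ is a family. The operator $\B$ is monotone. We call $X$ \emph{self-generating} if $X\subseteq\B(X)$. Let $X^0$ assign to every state the cube $\{v:\|v\|\le\max_{s,a}\|r(s,a)\|/(1-\lambda_0)\}$, where $\|\cdot\|$ always denotes the maximum norm. The next lemma adapts~\cite{APS} to our model.

\begin{lemma}\label{lem:aps}
\begin{enumerate}
\item[(a)] If $X$ is self-generating, then $X\subseteq W$. If its sets are polytopes, each of their points is the payoff of a credible strategy whose number of memory states is polynomial in the size of $\mdp$ and the total number of vertices.
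\item[(b)] If $\sigma$ is credible and all vectors $v^\sigma(h)$ lie in the corresponding sets of a family $X$, then they also lie in those of $\B(X)$.
\item[(c)] $W$ is a family, and $W=\B(W)=\bigcap_k\B^k(X^0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The strategy remembers a promised vector $v\in X(s)$. Write $v$ as a convex combination of admissible payoffs $r(s,a)+\Lambda\sum_{s'}p(s'\mid s,a)v_{a,s'}$, at most one for each action. The coin selects a term. The strategy plays its action $a$ and promises $v_{a,s'}$ at the next state $s'$. If a different action is played, it promises a minimiser of $v\mapsto u(\Lambda v)$ on $X(s')$ instead.

Only countably many promises arise, so the strategy is measurable. Promises and payoffs are bounded and satisfy the same contracting recursion, so they are equal. A deviation therefore yields at most $\theta_X(s)$, and compliance yields at least $\theta_X(s)$.

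For polytopes, fix one decomposition for each vertex, and decompose any other promise by first splitting it into vertices. The only promises are then the initial one, the minimisers, and those in the fixed decompositions.

(b) We have $v^\sigma(h,\zeta,a)\in Q_X(s,a)$ for all $a$. By credibility this vector is admissible whenever $a$ is played with positive probability. Now average over actions and coins.

(c) The families $X^k=\B^k(X^0)$ decrease, so their intersection $X^\infty$ is a family. By (b), $W\subseteq X^\infty$, and by monotonicity, $\B(X^\infty)\subseteq X^\infty$. For every $k$, a point $v\in X^\infty(s)$ is a convex combination $\sum_a\alpha_a^kv_a^k$ with $v_a^k\in Q_{X^k}(s,a)$ and $\alpha_a^k\,(u(v_a^k)-\theta_{X^k}(s))\ge0$. By compactness, the sets $Q_{X^k}(s,a)$ decrease to $Q_{X^\infty}(s,a)$ and $\theta_{X^k}(s)\to\theta_{X^\infty}(s)$. Passing to a convergent subsequence gives $v\in\B(X^\infty)(s)$. Hence $X^\infty=\B(X^\infty)$, and (a) gives $X^\infty\subseteq W$.
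\end{proof}

In particular, the supremum defining $\cw(s)$ is attained. Section~\ref{sec:three} shows that it cannot be computed for three principals. Section~\ref{sec:two} gives the algorithm for two.

\section{Credible Strategy Synthesis is Undecidable}\label{sec:three}

\begin{theorem}\label{thm:three}
Fix any $n\ge3$ distinct rational discount factors in $(0,1)$. From a two-counter machine one can compute an MDP with these discount factors, and a state $s_*$, such that
\[
\cw(s_*)=\begin{cases}1&\text{if the machine runs forever,}\\0&\text{if it halts.}\end{cases}
\]
All principals receive the same rewards, taken from a finite set that depends only on the discount factors. Consequently, \textsc{CredibleWelfare} is $\Pi^0_1$-complete, and no algorithm approximates $\cw$ with additive error below $\frac12$. Moreover, in some of these MDPs $\cw(s_*)=1$ while every finite-memory credible strategy has welfare $0$.
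\end{theorem}

\begin{proof}[Proof sketch]
Take $n=3$. A payoff vector $v$ is worth $u_k(v)=u(\Lambda^kv)$ to the self who acted $k$ steps earlier, and $u_0,u_1,u_2$ are coordinates on $\Real^3$. For a small $\varepsilon>0$, we arrange that all credible payoffs at the main states satisfy
\[
\Phi(v):=u_0(v)+u_1(v)+u_2(v)+\varepsilon\,u_1(v)^2\le0 .
\]
Counter values $(i,j)$ are represented by a payoff with $\Phi=0$ and $u_1=2^{-i}3^{-j}$. By strict convexity, an average of credible payoffs can represent $(i,j)$ only if each of them does. A choice of action therefore acts as a disjunction, and a probabilistic transition as a conjunction.

To change a counter we must multiply $u_1$ by a constant $c$. Two consecutive selves, each free to quit, do this. Side payments to them depend on the continuation payoff, and they are chosen so that leaving both selves exactly indifferent multiplies $u_1$ by $c$ and $\Phi$ by $c^2$. Paying less makes a self quit. Paying more lowers $\Phi$, and this loss can never be recovered. Finally, two initial selves are willing to start the process only if they are promised a payoff that represents empty counters.
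\end{proof}

The complete proof is in Appendix~\ref{app:three}.

\section{Computing Credible Strategies for Two Principals}\label{sec:two}

In this section $n=2$. We write $\rho=\lambda_1/\lambda_0$, $Q=Q_W$ and $\theta=\theta_W$, and let $m$ be the number of state-action pairs.

In the plane, the payoffs of an action that make the incentive constraint bind form a segment, which has only two ends. We show that between visits to these ends an optimal strategy need only count steps, and that it can eventually stop counting. The ends themselves are unknown real numbers, but there are few of them and they satisfy a system of quadratic constraints. We then bound the counter and obtain the algorithm.

\subsection{Corners and Modes}

If $Q(s,a)$ meets the line $u=\theta(s)$, the endpoints of the intersection are the \emph{corners} of $(s,a)$. There are at most $2m$ corners in all, and those of $(s,a)$ belong to $W(s)$.

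An \emph{order} is an ordered basis $o=(w,w')$ of $\Real^2$. For a nonempty compact convex set $C$, let $C[o]$ be the unique point that maximises $(w\cdot v,\,w'\cdot v)$ lexicographically. With $\Lambda o=(\Lambda w,\Lambda w')$ we have
\begin{equation}\label{eq:lex}
Q(s,a)[o]=r(s,a)+\Lambda\sum_{s'}p(s'\mid s,a)\,W(s')[\Lambda o].
\end{equation}

\begin{lemma}\label{lem:corner}
\begin{enumerate}
\item[(a)] For every $s$ and $o$ there is an action $a$ such that $W(s)[o]$ equals $Q(s,a)[o]$ or is a corner of $(s,a)$.
\item[(b)] Every corner of $(s,a)$ is a convex combination of $Q(s,a)[o]$ and $Q(s,a)[o']$ for some orders $o,o'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $W=\B(W)$, the point $v=W(s)[o]$ is the best admissible payoff of some action $a$. If $u(v)>\theta(s)$, it is a local, and by convexity a global, lexicographic maximum of $Q(s,a)$. Otherwise it is the lexicographic maximum of the segment $Q(s,a)\cap\{u=\theta(s)\}$, and hence an endpoint.

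(b) A corner is not an interior point of $Q(s,a)$, so it maximises $w\cdot v$ over $Q(s,a)$ for some $w\ne0$. Complete $w$ to a basis $(w,w')$. The maximisers form the segment between $Q(s,a)[(w,w')]$ and $Q(s,a)[(w,-w')]$.
\end{proof}

We select at most $4m+2$ orders and call them \emph{modes}:
\begin{itemize}
\item the mode $\init$ has first vector $(1,1)$;
\item the mode $\pun$ has first vector $-(\lambda_0,\lambda_1)$;
\item each corner $c$ has modes $c^+=\Lambda o$ and $c^-=\Lambda o'$, with $o,o'$ from Lemma~\ref{lem:corner}(b).
\end{itemize}
For a mode $o$ and $k\ge0$, put $x^o_k(s)=W(s)[\Lambda^ko]$. We omit $o$ when it is fixed, and write $x_{k,i}\in\Real^S$ for the part of $x_k$ that belongs to principal $i$.

A \emph{rule} $\pi$ assigns to each state either one of its actions or one of its corners. It defines a map $F_\pi$ on $(\Real^2)^S$ by
\[
F_\pi(x)(s)=\begin{cases}r(s,a)+\Lambda\sum_{s'}p(s'\mid s,a)\,x(s')&\text{if $\pi(s)$ is the action $a$,}\\ c&\text{if $\pi(s)$ is the corner $c$.}\end{cases}
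\]
This map acts separately on the two principals, and is a $\lambda_i$-contraction for principal $i$. Let $V^\pi=(V_0^\pi,V_1^\pi)$ be its fixed point, which lies in $X^0$. By Lemma~\ref{lem:corner}(a) and~\eqref{eq:lex}, each mode has a sequence of rules $\pi_0,\pi_1,\dots$ with
\begin{equation}\label{eq:rules}
x_k=F_{\pi_k}(x_{k+1})\qquad\text{for all }k\ge0 .
\end{equation}

\subsection{Asymptotic Behaviour of a Mode}

\begin{lemma}\label{lem:settle}
In every mode, the sequence $(x_k)$ is eventually constant. Either it is constant throughout, or there is $\tau>0$ such that, for all $k$,
\begin{equation}\label{eq:slope}
\tau\rho^{k+1}\|x_{k+1,1}-x_{k,1}\|\le\|x_{k+1,0}-x_{k,0}\|\le\tau\rho^{k}\|x_{k+1,1}-x_{k,1}\|.
\end{equation}
\end{lemma}

\begin{proof}
Let the mode be $o=(w,w')$. If $w$ has a zero coordinate, then $o$ and $\Lambda o$ rank points in the same way, and the sequence is constant. Otherwise let $d=x_{k+1}(s)-x_k(s)$. Optimality of the two points gives
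\[
w_0d_0+\rho^kw_1d_1\le0\le w_0d_0+\rho^{k+1}w_1d_1 .
\]
Hence $w_1d_1\le0\le w_0d_0$, and~\eqref{eq:slope} follows with $\tau=|w_1/w_0|$.

These signs also show that every coordinate of $x_k$ is monotone in $k$. Thus $x_k$ has a limit $x_\infty$. By~\eqref{eq:rules}, each rule that occurs infinitely often fixes $x_\infty$. There are finitely many rules, so from some $k_0$ on, every $\pi_k$ fixes $x_\infty$. For $k\ge k_0$ and every $j$ we get $\|x_k-x_\infty\|\le\lambda_0^j\|x_{k+j}-x_\infty\|$, and therefore $x_k=x_\infty$.
\end{proof}

\subsection{Templates}

We now separate the discrete part of this description from the real numbers in it. A \emph{template of depth $T$} consists of:
\begin{itemize}
\item at most $4m+2$ mode names, including $\init$ and $\pun$;
\item at most $2m$ corner names $c$, each attached to a state-action pair and to two mode names $c^+,c^-$;
\item for each mode name $o$, rules $\pi^o_0,\dots,\pi^o_T$ that use actions and corner names.
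\end{itemize}
Each corner name $c$ has an unknown position $z_c$ in the square $X^0(s)$ and an unknown weight $\beta_c\in[0,1]$. Define $\hat x^o_T=V^{\pi_T^o}$ and $\hat x^o_k=F_{\pi^o_k}(\hat x^o_{k+1})$ for $k<T$. These are affine functions of the positions. The \emph{system} of the template has the following constraints.
\begin{enumerate}
\item[(C1)] For each corner name $c$, attached to $(s,a)$,
\[
z_c=r(s,a)+\Lambda\sum_{s'}p(s'\mid s,a)\bigl(\beta_c\hat x_0^{c^+}(s')+(1-\beta_c)\hat x_0^{c^-}(s')\bigr).
\]
\item[(C2)] For each state $s$, each $a\in A(s)$, and each $v$ among the $\hat x^o_k(s)$ and the positions of corner names at $s$,
\[
u(v)\ge u\Bigl(r(s,a)+\Lambda\sum_{s'}p(s'\mid s,a)\,\hat x_0^{\pun}(s')\Bigr).
\]
\item[(C3)] $u(\hat x_0^{\init}(s_*))\ge\kappa$.
\end{enumerate}
A solution describes a strategy that keeps a mode and a counter, which stops at $T$. After a corner $c$, it resets the counter and uses the next coin to choose between the modes $c^+$ and $c^-$. After a deviation, it restarts in mode $\pun$.

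\begin{lemma}\label{lem:template}
If the system of a template of depth $T$ has a solution, then some credible strategy has welfare at least $\kappa$ from $s_*$ and memory polynomial in $T$ and the size of $\mdp$. Conversely, the system of some template has a solution for $\kappa=\cw(s_*)$.
\end{lemma}

\begin{proof}
Given a solution, let $X(s)$ be the convex hull of the vectors $v$ listed in (C2). By (C1) and the definition of $\hat x$, each of them lies in $Q_X(s,a)$ for some $a$. By (C2) it is admissible. Hence $X$ is self-generating, and Lemma~\ref{lem:aps}(a) applies.

For the converse, take the true corners, modes and rules, with $T$ so large that all sequences are constant from $T$ on. Then $\hat x^o_k=x^o_k$. Constraint (C1) follows from Lemma~\ref{lem:corner}(b) and~\eqref{eq:lex}. In (C2) the left side is at least $\theta(s)$, and the right side is the minimum of $u$ on $Q(s,a)$, which is at most $\theta(s)$. Constraint (C3) holds by the choice of $\init$.
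\end{proof}

\subsection{Bounding the Counter}

Lemma~\ref{lem:settle} does not say when a mode settles. That depends on the corners, and the corners depend on the modes. We break this circle by showing that each mode can be active only near a small number of dates, wherever the corners lie.

Let $N$ be the size of the input. A quantity is \emph{exponential} if it is at most $2^{\poly(N)}$. For positive reals, write $\alpha\approx\beta$ if $|\log(\alpha/\beta)|$ is exponential. All implicit polynomials are independent of the instance, and we chain $\approx$ only a constant number of times.

\begin{lemma}\label{lem:scales}
There is a set $G$ of at most $4m+1$ positive reals such that every nonzero number $\|V_i^\pi-V_i^{\pi'}\|$ is $\approx$ some element of $G$.
\end{lemma}

\begin{proof}
Let the vector $z$ list the number $1$ and the coordinates of all corners. By Cramer's rule, each difference $V_i^\pi(s)-V_i^{\pi'}(s)$ equals $f\cdot z$ for a rational vector $f$ of polynomial bit size. List these finitely many vectors by increasing $|f\cdot z|$, and mark each one that is not in the span of its predecessors. At most $4m+1$ are marked.

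Let $f\cdot z\neq0$, and let $f'$ be the last marked vector that is not after $f$. Then $f$ is a linear combination of the marked vectors up to $f'$. By Cramer's rule its coefficients have exponential absolute value. Thus $|f'\cdot z|\le|f\cdot z|\le2^{\poly(N)}|f'\cdot z|$. Take for $G$ the nonzero values $|f'\cdot z|$ of marked vectors.
\end{proof}

\begin{lemma}\label{lem:quiet}
Let $\mu=(1+\lambda_0)/2$. For every mode there is a set $J\subseteq\mathbb N$, a union of at most $(4m+1)^2$ intervals of exponential length, with the following property. If $x_k\ne x_{k+1}$, then some $j\in J$ with $j\ge k$ satisfies
\[
\|x_{k+1}-x_k\|\le2^{\poly(N)}\mu^{\,j-k}.
\]
\end{lemma}

\begin{proof}
We may assume~\eqref{eq:slope}. For $i\in\{0,1\}$ put
\[
b_{k,i}=\|x_{k+1,i}-V_i^{\pi_k}\|,\qquad g_{k,i}=\|V_i^{\pi_{k+1}}-V_i^{\pi_k}\| .
\]
By~\eqref{eq:rules}, $\|x_{k,i}-V_i^{\pi_k}\|\le\lambda_ib_{k,i}$. The triangle inequality now gives
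\begin{gather}
(1-\lambda_0)\,b_{k,i}\le\|x_{k+1,i}-x_{k,i}\|\le2b_{k,i},\label{eq:b1}\\
|b_{k,i}-g_{k,i}|\le\lambda_i\,b_{k+1,i}.\label{eq:b2}
\end{gather}
Let $\Gamma=2/(\rho(1-\lambda_0))$, which is exponential. From~\eqref{eq:slope} and~\eqref{eq:b1},
\begin{equation}\label{eq:b3}
\Gamma^{-1}\tau\rho^k\,b_{k,1}\le b_{k,0}\le\Gamma\tau\rho^k\,b_{k,1}.
\end{equation}

Suppose $x_k\ne x_{k+1}$. Then $b_{k,0}$ and $b_{k,1}$ are both positive. Let $j\ge k$ maximise $\mu^jb_{j,0}$. By maximality and~\eqref{eq:b3}, we have $b_{k,0}\le\mu^{j-k}b_{j,0}$ and $b_{k,1}\le\Gamma^2(\mu\rho)^{j-k}b_{j,1}$. The numbers $b_{j,i}$ are at most the diameter of $X^0$, so~\eqref{eq:b1} gives the claimed estimate. It remains to locate $j$.

Maximality and~\eqref{eq:b3} also give, for both $i$ and all $l\ge0$,
\begin{equation}\label{eq:b4}
\lambda_i^l\,b_{j+l,i}\le\Gamma^2(\lambda_0/\mu)^l\,b_{j,i}.
\end{equation}
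Choose an exponential $L$ with $\Gamma^2(\lambda_0/\mu)^L\le\frac12$. Applying~\eqref{eq:b2} $L$ times yields
\[
b_{j,i}\le\sum_{l<L}\lambda_i^l\,g_{j+l,i}+\tfrac12b_{j,i}.
\]
So $\lambda_i^lg_{j+l,i}\ge b_{j,i}/(2L)$ for some $l<L$. In the other direction, \eqref{eq:b2} and~\eqref{eq:b4} give $\lambda_i^lg_{j+l,i}\le2\Gamma^2b_{j,i}$. Since $\lambda_i^l\approx1$, we conclude that $b_{j,i}\approx g_{j+l,i}\approx\gamma_i$ for some $\gamma_i\in G$.

By~\eqref{eq:b3}, $\tau\rho^j\approx\gamma_0/\gamma_1$. As $1/\log(1/\rho)$ is exponential, each pair $(\gamma_0,\gamma_1)\in G^2$ confines $j$ to one interval of exponential length. Let $J$ be the union of these intervals.
\end{proof}

We use two results from real algebraic geometry. Consider a compact set $C\subseteq\Real^d$, $d\ge2$, defined by $k$ non-strict polynomial inequalities of degree at most $2$ whose coefficients are integers of absolute value at most $H$.
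\begin{enumerate}
\item[(R1)] If $C\ne\emptyset$, the minimum of a coordinate over $C$ is zero or has absolute value at least
$\bigl(2^{4+d/2}\max\{H,2d+2k\}\bigr)^{-d\,4^d}$~\cite{JPT}.
\item[(R2)] Emptiness of $C$ can be decided in time $\poly(\log H)\,(2k)^{O(d)}$~\cite{Renegar}.
\end{enumerate}

\begin{lemma}\label{lem:depth}
If $\cw(s_*)\ge\kappa$ for the rational input $\kappa$, then the system of some template of exponential depth has a solution.
\end{lemma}

\begin{proof}
First consider any template of depth $T\ge1$. Write the equations in (C1) as pairs of inequalities, and relax all of (C1)--(C3) by a new unknown $\eta\in[0,1]$. Pad with bounded dummy unknowns to get exactly $6m+1$ unknowns. There are $T\poly(N)$ constraints of degree at most $2$, and after clearing denominators their coefficients have $T\poly(N)$ bits. Apply (R1) to the coordinate $\eta$. We obtain an exponential number $E$, independent of $T$ and of the template, such that a solution with $\eta<2^{-ET}$ implies a solution with $\eta=0$.

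Now collect the intervals of Lemma~\ref{lem:quiet} over all modes. Their number $I$ is polynomial. Let $D\ge2$ be an exponential integer that exceeds all their lengths. Each interval meets at most two of the windows $[D^i,D^{i+1})$ with $1\le i\le2I+1$. Hence some window $[T,DT)$ meets none of them, and $T\le D^{2I+1}$ is exponential. In every mode, Lemma~\ref{lem:quiet} and~\eqref{eq:rules} give
\[
\|x_T-V^{\pi_T}\|\le\frac{\|x_{T+1}-x_T\|}{1-\lambda_0}\le2^{\poly(N)}\mu^{(D-1)T}.
\]

Cut the true sequences of rules at depth $T$, and give the unknowns their true values. The maps $F_\pi$ are contractions, so the same bound holds for $\|\hat x_k-x_k\|$ for all $k\le T$. The points $x_k$ satisfy (C1)--(C3), as in the proof of Lemma~\ref{lem:template}. The relaxed system therefore has a solution with $\eta\le2^{\poly(N)}\mu^{(D-1)T}$. Since $1/\log(1/\mu)$ is exponential, an exponential choice of $D$ makes this less than $2^{-ET}$ for every $T\ge1$.
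\end{proof}

\subsection{Complexity}

\begin{algorithm}[t]
\caption{Credible welfare for two principals}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\mdp$, $s_*$, $\kappa$
\STATE guess a template whose depth is within the bound of Lemma~\ref{lem:depth}
\STATE compute the affine functions $\hat x^o_k$ backwards from $k=T$
\STATE accept if (C1)--(C3) have a solution
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
For two principals with arbitrary rational discount factors, $\cw(s_*)$ is algebraic and is attained by a finite-memory credible strategy. Every rational threshold $\kappa\le\cw(s_*)$ is met by a credible strategy with $2^{\poly(N)}$ memory states, and \textsc{CredibleWelfare} is in NEXPTIME.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:template} gives an optimal finite-memory strategy. It also shows that, for one template, $\cw(s_*)$ is the maximum of $u(\hat x_0^{\init}(s_*))$ subject to (C1) and (C2). This number is first-order definable in the real field with rational coefficients, so it is algebraic.

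Lemmas~\ref{lem:template} and~\ref{lem:depth} give the memory bound and the correctness of Algorithm~\ref{algo}. Its system has polynomially many unknowns and exponentially many constraints of exponential bit size. By (R2), it can be decided in exponential time.
\end{proof}

\section{Conclusion}

With commitment, any fixed collection of time preferences can be served optimally in polynomial time. Without it, the threshold problem is decidable for two and undecidable for three or more. The boundary has a geometric cause. A binding incentive constraint leaves a segment of payoffs when there are two principals. When there are three, it leaves a planar convex set, whose extreme points can record a computation.

Two questions remain open for two principals. We have no lower bound that matches NEXPTIME. Also, threshold queries determine the optimum to any precision, but we do not know how to compute its minimal polynomial.

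\begin{thebibliography}{99}\small
\bibitem{ABS} D.~Abreu, B.~Brooks, and Y.~Sannikov. Algorithms for stochastic games with perfect monitoring. \emph{Econometrica} 88(4), 2020.
\bibitem{APS} D.~Abreu, D.~Pearce, and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58(5), 1990.
\bibitem{AS} D.~Abreu and Y.~Sannikov. An algorithm for two-player repeated games with perfect monitoring. \emph{Theoretical Economics} 9(2), 2014.
\bibitem{BPSTT} S.~Bahmani, S.~Paul, S.~Schewe, S.~Tasdighi Kalat, and A.~Trivedi. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.
\bibitem{BHWZ} E.~Bayraktar, Y.-J.~Huang, Z.~Wang, and Z.~Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. arXiv:2307.04227, 2023.
\bibitem{BRY} B.~D.~Bernheim, D.~Ray, and \c{S}.~Yeltekin. Poverty and self-control. \emph{Econometrica} 83(5), 2015.
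\bibitem{CPS} H.~Chade, P.~Prokopovych, and L.~Smith. Repeated games with present-biased preferences. \emph{Journal of Economic Theory} 139, 2008.
\bibitem{CFW} K.~Chatterjee, V.~Forejt, and D.~Wojtczak. Multi-objective discounted reward verification in graphs and MDPs. In \emph{LPAR}, 2013.
\bibitem{CK} M.~Chodil and A.~Ku\v{c}era. The general and finite satisfiability problems for PCTL are undecidable. arXiv:2404.10648, 2024.
\bibitem{DW} J.-P.~Drugeon and B.~Wigniolle. On time-consistent policy rules for heterogeneous discounting programs. \emph{Journal of Mathematical Economics} 63, 2016.
\bibitem{FS} E.~A.~Feinberg and A.~Shwartz. Markov decision models with weighted discounted criteria. \emph{Mathematics of Operations Research} 19(1), 1994.
\bibitem{Gan} J.~Gan, A.~Hennes, R.~Majumdar, D.~Mandal, and G.~Radanovic. Markov decision processes with time-varying geometric discounting. In \emph{AAAI}, 2023.
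\bibitem{JY} M.~O.~Jackson and L.~Yariv. Collective dynamic choice: the necessity of time inconsistency. \emph{American Economic Journal: Microeconomics} 7(4), 2015.
\bibitem{JN} A.~Ja\'skiewicz and A.~S.~Nowak. Markov decision processes with quasi-hyperbolic discounting. \emph{Finance and Stochastics} 25, 2021.
\bibitem{JPT} G.~Jeronimo, D.~Perrucci, and E.~Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. \emph{SIAM Journal on Optimization} 23(1), 2013.
\bibitem{KOR} J.~Kleinberg, S.~Oren, and M.~Raghavan. Planning problems for sophisticated agents with present bias. In \emph{EC}, 2016.
\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{OP} I.~Obara and J.~Park. Repeated games with general discounting. \emph{Journal of Economic Theory} 172, 2017.
\bibitem{PY} B.~Peleg and M.~E.~Yaari. On the existence of a consistent course of action when tastes are changing. \emph{Review of Economic Studies} 40(3), 1973.
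\bibitem{Renegar} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part~I. \emph{Journal of Symbolic Computation} 13(3), 1992.
\bibitem{Strotz} R.~H.~Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies} 23(3), 1955.
\bibitem{ZCC} H.~Zhang, Y.~Cheng, and V.~Conitzer. Efficient algorithms for planning with participation constraints. In \emph{EC}, 2022.
\end{thebibliography}

\appendix

\section{Complete Proof of Theorem~\ref{thm:three}}\label{app:three}

We treat $n=3$ and return to larger $n$ at the end. Put $u_k(v)=u(\Lambda^kv)$. Since the discount factors are distinct, $u_0,u_1,u_2$ are linear coordinates on $\Real^3$. We write $\langle \alpha_0,\alpha_1,\alpha_2\rangle$ for the vector with these coordinates. Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $\lambda_0,\lambda_1,\lambda_2$. Then $0<e_1,e_2<3$, $0<e_3<1$, and
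\begin{equation}\label{eq:rec}
u_k(\Lambda v)=u_{k+1}(v),\qquad u_3=e_1u_2-e_2u_1+e_3u_0 .
\end{equation}
Let $\mathcal N=\{v:u_k(v)\le0\text{ for all }k\ge0\}$. This is a convex cone with $\Lambda\mathcal N\subseteq\mathcal N$.

\subsection{Exits and Menus}

The MDP has an absorbing state with reward $0$. An action named \emph{quit} leads there directly. Wherever quit is available, $\theta_X\ge0$ for every self-generating $X$.

For $b\in\mathbb Q^3$, the gadget $\Exit(b)$ is a path of three single-action states that ends in the absorbing state. Its rewards $r_0,r_1,r_2$ are common to all principals and solve the Vandermonde system $r_0+r_1\lambda_i+r_2\lambda_i^2=b_i$. Its only payoff is $b$. \emph{All rewards outside exits are zero.}

\begin{lemma}\label{lem:menu}
For every $z\in\mathbb Q^3$ one can construct a gadget whose entry state $\Menu(z)$ satisfies
\[
[-z,z]\subseteq W(\Menu(z))\subseteq[-z,z]+\mathcal N ,
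\]
where $[-z,z]$ is the line segment from $-z$ to $z$.
\end{lemma}

\begin{proof}
Let $g=\frac{4|u(z)|}{\lambda_0-\lambda_1}(-1,1,0)$, in the standard coordinates. Then $g\in\mathcal N$, $u(g)=0$ and $u(\Lambda g)=-4|u(z)|$. A \emph{threat} state has two actions, leading to $\Exit(0)$ and to $\Exit(\Lambda^{-1}g)$. Both have welfare $0$, so its set of credible payoffs is $[0,g]$.

The state $\Menu(z)$ has actions $+$ and $-$. Action $\pm$ leads with equal probabilities to $\Exit(\pm2\Lambda^{-1}z)$ and to the threat state. Its payoffs form the segment $\pm z+\frac12\Lambda[0,g]$, which proves the second inclusion. It also shows that $\theta_W=-|u(z)|$ at this state. Hence both $z$ and $-z$ are admissible, which proves the first.
\end{proof}

\subsection{Nodes and Moves}

A deterministic two-counter machine has instructions of three kinds: increment a counter and jump; test a counter for zero, decrement it if it is positive, and jump according to the outcome; and halt. It starts at an instruction $\ell_0$ with both counters zero. Whether it runs forever is $\Pi_1^0$-complete~\cite{Minsky}.

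We encode counter values $(i,j)$ by $\xi=2^{-i}3^{-j}$, and first translate the machine into \emph{nodes} with \emph{moves}. A move $(c;q_1,\dots,q_k)$ takes a value $\xi$ and passes $\xi/c$ to each of the nodes $q_1,\dots,q_k$. There are four auxiliary nodes and one node for each instruction.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
Node&Moves\\
\hline
$\one$&none\\
$\pow_2$&$(1;\one)$, \ $(\frac12;\pow_2)$\\
$\pow_3$&$(1;\one)$, \ $(\frac13;\pow_3)$\\
$\valid$&$(1;\one)$, \ $(\frac12;\valid)$, \ $(\frac13;\valid)$\\
increment the first counter, go to $\ell'$&$(2;\ell',\valid)$\\
if the first counter is zero go to $\ell'$,&$(1;\ell',\pow_3,\valid)$,\\
\quad else decrement it and go to $\ell''$&$(\frac12;\ell'',\valid)$\\
halt&none\\
\hline
\end{tabular}
\end{center}

For the second counter, exchange $2$ and $3$. Each move carries a distribution $\nu$ on its targets. In a move of an instruction, $\valid$ has probability $\frac9{10}$ and the other targets share the rest equally.

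For a rational $\varepsilon\in(0,1]$, fixed below, define
\[
\Phi(v)=u_0(v)+u_1(v)+u_2(v)+\varepsilon u_1(v)^2,\qquad P(\xi)=\langle0,\ \xi,\ -\xi-\varepsilon\xi^2\rangle .
\]
Then $\Phi(P(\xi))=0$ and $P(0)=0$. The function $\Phi$ is convex, and strict convexity of the square gives the following property.
\begin{itemize}
\item[($*$)] Let $v$ be a convex combination, with positive weights, of vectors $v_j$ with $\Phi(v_j)\le0$. If $\Phi(v)=0$, then $\Phi(v_j)=0$ and $u_1(v_j)=u_1(v)$ for all $j$.
\end{itemize}

Every node becomes a state with the action quit. The node $\one$ has one further action, which leads to $\Exit(\Lambda^{-1}P(1))$ and thus has payoff $P(1)$. Every move becomes an action of its node, as follows. For a move with factor $c$ and distribution $\nu$, let $K=200$, $\alpha=(c-1-e_1)/c$, and
\[
d=\langle1,\ -\alpha,\ -Kc-e_2-e_1\alpha\rangle,\qquad d'=\langle1,\ e_1,\ e_1^2-e_2-Kc^2\rangle .
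\]
\begin{itemize}
\item With probability $2/K$, the action leads to a new \emph{inner} state. Otherwise it leads to $\Menu\bigl(\frac{13}{K-2}\Lambda^{-1}d'\bigr)$.
\item The inner state has the actions quit and \emph{go}. With probability $\frac12$, go leads to a node drawn from $\nu$. Otherwise it leads to $\Menu(13\Lambda^{-1}d)$.
\end{itemize}
Suppose that go is played, that the target nodes deliver the average payoff $v'$, and that both menus deliver points of their segments. Then the inner state has payoff $w/2$ and the move has payoff $v$, where
\begin{equation}\label{eq:relay}
w=\Lambda v'+t\,d,\qquad Kv=\Lambda w+t'd',\qquad t,t'\in[-13,13].
\end{equation}

So far only one exit depends on $\varepsilon$, and its rewards are affine in $\varepsilon$. There are only five possible factors $c$. Hence we can compute an integer $R\ge1$, depending only on the discount factors, that bounds $|u_1|$ on the payoffs of all strategies from all states constructed so far, for all $\varepsilon\in(0,1]$. We fix $\varepsilon=1/(800R)$.

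\begin{lemma}\label{lem:relay}
Let $v',w,v$ satisfy~\eqref{eq:relay}.
\begin{enumerate}
\item[(a)] Suppose $u(v'),u(w),u(v)\ge0$ and $|u_1(v')|,|u_1(v)|\le R$. Then $\Phi(v)\le c^2\Phi(v')$, and equality implies $u_1(v)=c\,u_1(v')$.
\item[(b)] If $v'=P(\xi)$ with $\xi\in[0,1]$, then $t$ and $t'$ can be chosen so that $u(w)=0$ and $v=P(c\xi)$. For this choice, $w$ depends linearly on $v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y_0=u(v')$, $y_1=u(w)$, $y_2=Ku(v)$ and $Y=y_0+y_1+y_2$. Since $u(d)=u(d')=1$, we have $t=y_1-u_1(v')$ and $t'=y_2-u_1(w)$. Using~\eqref{eq:rec}, we compute in turn
\begin{align*}
u_1(w)&=u_2(v')+\alpha\,(u_1(v')-y_1),\\
u_2(w)-e_1u_1(w)&=Kc\,(u_1(v')-y_1)+e_3y_0-e_2y_1,\\
Ku_1(v)&=u_2(w)-e_1u_1(w)+e_1y_2,\\
Ku_2(v)&=e_1Ku_1(v)+Kc^2(u_1(w)-y_2)+e_3y_1-e_2y_2 .
\end{align*}
Let $Z=e_3y_0-e_2y_1+e_1y_2$ and $Z'=(1+e_1)Z+e_3y_1+(1-e_2)y_2$. Because $(1+e_1)c+c^2\alpha=c^2$, these equations give
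\begin{align}
u_1(v)&=c\,(u_1(v')-y_1)+Z/K,\label{eq:r1}\\
(u_0+u_1+u_2)(v)&=c^2\bigl((u_0+u_1+u_2)(v')-Y\bigr)+Z'/K.\label{eq:r2}
\end{align}

(a) All $y_i$ are nonnegative, so $|Z|\le3Y$ and $|Z'|\le14Y$. Recall that $\frac13\le c\le3$. By~\eqref{eq:r1}, $|u_1(v)-c\,u_1(v')|\le4Y$, and hence $|u_1(v)^2-c^2u_1(v')^2|\le16RY$. Together with~\eqref{eq:r2}, this yields
\[
\Phi(v)-c^2\Phi(v')\le\Bigl(-\frac19+\frac{14}{200}+\frac{16}{800}\Bigr)Y\le-\frac{Y}{50}.
\]
If $\Phi(v)=c^2\Phi(v')$, then $Y=0$, and~\eqref{eq:r1} gives $u_1(v)=c\,u_1(v')$.

(b) Take $t=-u_1(v')$ and $t'=-u_2(v')-\alpha u_1(v')$. Since $|\alpha|\le11$, both lie in $[-13,13]$. Then $y_0=y_1=y_2=0$, and \eqref{eq:r1} and~\eqref{eq:r2} give $v=P(c\xi)$.
\end{proof}

\subsection{Correctness of the Simulation}

\begin{lemma}\label{lem:complete}
If the machine runs forever, then $P(1)\in W(\ell_0)$.
\end{lemma}

\begin{proof}
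Start with the value $1$ at $\ell_0$ and pass values along moves. At an instruction, use the move that the machine takes. At $\pow_2$, $\pow_3$ and $\valid$, remove factors $\frac12$ and $\frac13$ until the value is $1$, and then move to $\one$. Let $\Xi(q)$ be the set of values that reach the node $q$. All of them have the form $2^{-i}3^{-j}$ with $i,j\ge0$, so they can accumulate only at $0$.

Put $X(q)=\conv\{P(\xi):\xi\in\Xi(q)\cup\{0\}\}$. At an inner state, let $X$ be the convex hull of $0$ and the vectors $w/2$ that Lemma~\ref{lem:relay}(b) gives for the values passed on by its move. These sets are compact. At the absorbing state and inside exits and menus, let $X=W$.

At a node or an inner state, every action has a payoff of welfare $0$ in $Q_X$, and quit has no other. Hence $\theta_X=0$ there. Each of the generating vectors has welfare $0$. It is a payoff in $Q_X$ of quit, of the second action at $\one$, or, by Lemma~\ref{lem:relay}(b), of a move or of go. Thus $X$ is self-generating, and Lemma~\ref{lem:aps}(a) applies.
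\end{proof}

\begin{lemma}\label{lem:sound}
Let $X$ be self-generating. Then $u\ge0$ and $\Phi\le0$ on $X(q)$ for every node $q$. If $P(1)\in X(\ell_0)$, then the machine runs forever, and for every configuration $(\ell,i,j)$ of its run, $X(\ell)$ contains a vector with $\Phi=0$ and $u_1=2^{-i}3^{-j}$.
\end{lemma}

\begin{proof}
The action quit gives $u\ge0$ at nodes and inner states. By Lemma~\ref{lem:aps}(a), $X\subseteq W$, so Lemma~\ref{lem:menu} bounds $X$ at menus.

\emph{One move.} Let $\tilde v$ be an admissible payoff of a move with factor $c$ and distribution $\nu$. The payoff that it uses at the inner state is $\beta$ times a payoff of go, for some $\beta\in[0,1]$. That payoff of go uses vectors $v_q\in X(q)$ at the targets. Put $v'=\beta\sum_q\nu(q)v_q$.

Remove from both menu payoffs their components in $\mathcal N$. We obtain $w$ and $v$ as in~\eqref{eq:relay}, with $\tilde v-v\in\mathcal N$. The removal cannot lower any $u_k$, so $u(w),u(v)\ge0$. Also $v$ is still the payoff of a strategy, so $|u_1(v)|\le R$. Hence Lemma~\ref{lem:relay}(a) applies. On the region $|u_1|\le R$, the function $\Phi$ is strictly increasing in each of $u_0,u_1,u_2$, because $2\varepsilon R<1$. Therefore
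\begin{equation}\label{eq:chain}
\Phi(\tilde v)\le\Phi(v)\le c^2\Phi(v')\le c^2\beta\sum_q\nu(q)\Phi(v_q),
\end{equation}
and equality in the first two steps implies $u_1(\tilde v)=c\,u_1(v')$.

\emph{The invariant.} Let $\delta_q$ be the larger of $0$ and the maximum of $\Phi$ on $\B(X)(q)$, a set that contains $X(q)$. By convexity, it suffices to bound $\Phi$ on admissible payoffs. We have $\delta_{\one}=0$. For $q\in\{\pow_2,\pow_3,\valid\}$, \eqref{eq:chain} gives $\delta_q\le\delta_q/4$, so $\delta_q=0$. Let $\delta$ be the largest $\delta_q$ over the instructions. Their moves have $c^2\le9$ and give probability $\frac9{10}$ to $\valid$. Hence $\delta\le\frac9{10}\delta$, so $\delta=0$.

\emph{The simulation.} For $\xi>0$, call $(q,\xi)$ \emph{live} if $X(q)$ contains a vector with $\Phi=0$ and $u_1=\xi$. By ($*$), some admissible payoff at $q$ then has the same two properties, and it is not the payoff $0$ of quit. If $q=\one$, this forces $\xi=1$. Otherwise it is the payoff of a move, and equality holds throughout~\eqref{eq:chain}. Thus $\Phi(v')=0$ and $u_1(v')=\xi/c>0$. Applying ($*$) to $v'$ shows that $\beta=1$ and that $(q',\xi/c)$ is live for every target $q'$ of the move. In particular, no pair at a halting instruction is live.

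Live values are at most $R$, so the loops at the auxiliary nodes must end at $\one$. Hence a live value has the form $2^{-i}$ at $\pow_2$, the form $3^{-j}$ at $\pow_3$, and the form $2^{-i}3^{-j}$ at $\valid$, with $i,j\ge0$.

Now let $(\ell,2^{-i}3^{-j})$ be live, and consider the move found above. If it is the zero branch of a test, then its target $\pow_2$ or $\pow_3$ shows that the tested counter is zero. If it is the decrementing branch, its target $\valid$ shows that the counter is positive. In every case the move is the one that the machine takes, and the next configuration is live. If $P(1)\in X(\ell_0)$, the initial configuration is live, and the claim follows by induction.
\end{proof}

\subsection{The Gap}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $b=\langle0,0,1\rangle$. We add three states.
\begin{itemize}
\item The state $s_*$ has a single action, leading to $s_2$.
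\item The state $s_2$ has quit and an action leading to $s_1$.
\item The state $s_1$ has quit and an action \emph{start}, leading with equal probabilities to $\ell_0$ and to $\Exit(2\Lambda^{-1}b-P(1))$.
\end{itemize}

Let $X$ be self-generating. With the continuation $v\in X(\ell_0)$, start has payoff $f(v)=b+\frac12\Lambda(v-P(1))$, and
\[
u_0(f(v))=\tfrac12\bigl(u_1(v)-1\bigr),\qquad u_1(f(v))=\tfrac12\bigl(u_2(v)+1+\varepsilon\bigr).
\]
If $f(v)$ is admissible, then $u_1(v)\ge1$. Since $u_0(v)\ge0$ and $\Phi(v)\le0$, it follows that $u_2(v)\le-1-\varepsilon$, with equality only for $v=P(1)$. So every admissible payoff at $s_1$ has $u_1<0$, except for $0$ and possibly $f(P(1))=b$.

The self at $s_2$ can continue only with a vector in $X(s_1)$ that has $u_1\ge0$. Therefore
\begin{equation}\label{eq:gap}
X(s_*)\subseteq[0,\Lambda^2b],\qquad\text{and}\qquad X(s_*)=\{0\}\ \text{ if }P(1)\notin X(\ell_0).
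\end{equation}

Take $X=W$. If the machine halts, then Lemma~\ref{lem:sound} and~\eqref{eq:gap} give $\cw(s_*)=0$. If it runs forever, then $P(1)\in W(\ell_0)$ by Lemma~\ref{lem:complete}. As $u(b)=u(\Lambda b)=0$, we obtain in turn $\theta_W(s_1)=0$, $b\in W(s_1)$, $\theta_W(s_2)=0$ and $\Lambda b\in W(s_2)$. Hence $\cw(s_*)=u(\Lambda^2b)=1$. The exits in the construction are of finitely many kinds, which depend only on the discount factors.

This proves $\Pi_1^0$-hardness and inapproximability. For membership in $\Pi^0_1$, the sets $\B^k(X^0)(s_*)$ are computable rational polytopes. By Lemma~\ref{lem:aps}(c) and compactness, $\cw(s_*)<\kappa$ holds exactly when $u<\kappa$ on one of them.

For the statement on memory, take a machine with a single instruction $\ell_0$ that increments the first counter forever. Let $\sigma$ be a finite-memory credible strategy, and let $X(s)$ be the convex hull of the vectors $v^\sigma(h)$ over histories $h$ ending in $s$. These sets are polytopes, and $X$ is self-generating by Lemma~\ref{lem:aps}(b). By ($*$), every value of $u_1$ on $X(\ell_0)\cap\{\Phi=0\}$ is taken at a vertex, so there are finitely many such values. Lemma~\ref{lem:sound} therefore gives $P(1)\notin X(\ell_0)$. By~\eqref{eq:gap}, $\sigma$ has welfare $0$.

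Finally, let $n>3$. Replace each $\Exit(b')$ by a path of $n$ states whose common rewards give the payoff $(b',0,\dots,0)$, again by solving a Vandermonde system. The additional principals then have payoff $0$ for every action at every state where a choice is made, so the proof is unchanged.
\end{proof}

\end{document}
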